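# Langevin Mixing for Generative Inverse Problems: Arbitrary Accuracy from Linearly Many Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Langevin algorithm for inverting a random ReLU generator reaches any prescribed accuracy from $O(n)$ Gaussian measurements, where $n$ is the latent dimension. Daras, Dagan, Dimakis and Daskalakis proved a Wasserstein bound of $\epsilon+e^{-\Omega(n)}$, under conditions on the network and the measurements that tighten polynomially with $\epsilon$. In our result, one network of polynomial width and one measurement matrix serve for every $\epsilon$. The error is measured in total variation and has no additive floor. We also reduce the number of iterations for Wasserstein error, and we show that the deterministic conditions of earlier work cannot give arbitrary accuracy at any fixed tolerance.

## 1. Introduction

Compressed sensing with generative models (Bora et al., 2017) seeks a signal $G(z^*)$ from measurements $y=AG(z^*)$, where $G$ is a neural network. For expansive ReLU networks with random weights, a variant of gradient descent recovers $z^*$ (Hand & Voroninski, 2018; Huang et al., 2021). Daras et al. (2022) carried this theory over to sampling. They showed that $O(\epsilon^{-2}\log(1/\epsilon))$ Langevin steps come within Wasserstein distance $\epsilon+e^{-\Omega(n)}$ of the Gibbs posterior.

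Their theorem assumes the Weight Distribution Condition (WDC) on $G$ and the Range Restricted Isometry Condition (RRIC) on $A$, both with constant $\mathrm{poly}(\epsilon)$. A more accurate sample therefore requires a wider network and more measurements. For a fixed instance, the theorem gives no benefit from smaller steps or a longer run.

*We prove that, with Gaussian measurements and a polynomially wide generator, higher accuracy costs only running time.*

**Our Contributions:**

1. We prove mixing to any total variation error $\epsilon$ in $\tilde O(n^{7/2}\epsilon^{-2})$ steps from $O(n)$ measurements. This order of measurements is needed even to identify a generic $z^*$.
2. With the same measurements, Wasserstein error $\epsilon+e^{-\Omega(n)}$ takes $\tilde O(\epsilon^{-4/3})$ steps, independently of $n$.
3. Under WDC and RRIC alone, we reduce the number of steps from $\tilde O(\epsilon^{-2})$ to $\tilde O(\epsilon^{-1})$.
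4. We construct instances that satisfy WDC and RRIC with any fixed constant and on which the Langevin diffusion mixes exponentially slowly.

| Result | WDC constant | Measurements | Error | Steps |
|---|---|---|---|---|
| Daras et al. (2022) | $\mathrm{poly}(\epsilon)$ | RRIC, constant $\mathrm{poly}(\epsilon)$ | $\mathcal W_1\le\epsilon+e^{-\Omega(n)}$ | $\tilde O(\epsilon^{-2})$ |
| Theorem A.2 | $O(\epsilon)$ | RRIC, constant $O(\epsilon)$ | $\mathcal W_2\le\epsilon+e^{-\Omega(n)}$ | $\tilde O(\epsilon^{-1})$ |
| Theorem A.1(i) | $\tilde O(\epsilon^2)$ | $O(n)$ Gaussian | $\mathcal W_2\le\epsilon+e^{-\Omega(n)}$ | $\tilde O(\epsilon^{-4/3})$ |
| Theorem A.1(ii) | $n^{-3/2}$ | $O(n)$ Gaussian | $\mathrm{TV}\le\epsilon$ | $\tilde O(n^{7/2}\epsilon^{-2})$ |

*Table 1. Guarantees at constant depth. The last two rows take the ratio of output to latent dimension to be polynomial in the inverse WDC constant.*

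## 2. Posterior Sampling in the Latent Space

**Setting.** The generator is
$$G(x)=\mathrm{ReLU}\big(\sqrt2W^{(d)}\cdots\mathrm{ReLU}(\sqrt2W^{(1)}x)\cdots\big),$$
with $W^{(i)}\in\mathbb R^{n_i\times n_{i-1}}$, $n_0=n$ and $n_d=N$. We observe $y=AG(z^*)$, where $A\in\mathbb R^{m\times N}$. By homogeneity we take $|z^*|=1$. The loss and the target are
$$f(x)=\tfrac12|AG(x)-y|^2,\qquad \mu(dx)\propto e^{-\beta f(x)}dx,\qquad \beta=bn,$$
where $b$ is a large constant.

**The algorithm.** We analyze
$$z_{k+1}=z_k-\eta\nabla f(z_k)+\sqrt{2\eta/\beta}\,u_k,\qquad u_k\sim\mathcal N(0,I_n).\tag{1}$$
This is the chain of Daras et al. (2022), with $\beta$ placed as in their proof. The factors $\sqrt2$ make each layer preserve norms on average.

## 3. Theoretical Results

**Theorem 3.1 (Informal).** *Let $G$ have constant depth, Gaussian weights and suitable widths polynomial in $n$. Let $A$ be Gaussian with $m=Cn$ rows. With probability $1-e^{-\Omega(n)}$, the following holds for all unit $z^*$, all bounded starting points and all $\epsilon>0$. With a suitable step size, the chain (1) satisfies $\mathrm{TV}(z_k,\mu)\le\epsilon$ after $\tilde O(n^{7/2}\epsilon^{-2})$ steps.*

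Appendix A gives the formal version, the Wasserstein bounds and the lower bound.

**Sketch of the proof:** Let $L$ be the loss of an infinitely wide network without compression. Near $z^*$ it is strongly convex, and $\nabla f\approx\nabla L+\mathcal E$, where $\mathcal E$ is the fluctuation caused by $A$. Earlier work treats $\mathcal E$ as an error term, which forces $m/n$ to grow with $1/\epsilon$. We keep $\mathcal E$ in the dynamics.

The natural regularity of $\mathcal E$ is only Hölder-$1/2$, so convexity does not pass from $L$ to $f$. However, in time $r$ the Langevin noise moves a point by about $\sqrt r$. We show that averaging $\mathcal E$ over this noise gives Lipschitz constant about $\sqrt{n/m}\,r^{-1/4}$, up to a small additive term due to finite width. For a general Hölder field the corresponding bound grows with the dimension. The randomness of $A$ removes this loss.

A multiscale argument then shows that two trajectories driven by the same noise approach each other. Once they are polynomially close, a change of measure makes them meet.

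## 4. Related Work

Hand & Voroninski (2018) introduced WDC and RRIC. Daskalakis et al. (2020) showed that constant expansion suffices for WDC, and Cocola (2022) treated non-expansive layers. These papers concern recovery. The closest sampling result that we know is that of Daras et al. (2022). We follow their plan of first reaching a neighborhood of $z^*$ and then coupling there.

Jalal et al. (2021) proved recovery guarantees for exact posterior samples. Nguyen et al. (2021) analyzed Langevin dynamics for smooth generators, and Xun et al. (2025) treated locally log-concave priors. Johnston et al. (2025) allow discontinuous gradients for semiconvex potentials. That assumption excludes the concave kinks of a ReLU loss.

Our multiscale step is a finite version of the stochastic sewing argument of Lê (2020). Butkovsky et al. (2021) used sewing to obtain strong order almost $(1+\alpha)/2$ for Euler schemes with $\alpha$-Hölder drift in fixed dimension. Our exponent $3/4$ is their case $\alpha=1/2$. The new ingredient is the dimension-free smoothing estimate of Lemma B.3.

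Lemma B.8 is the total variation rate of Bencheikh & Jourdain (2022), reproved in order to track the dimension. Differential inequalities for a few statistics of high-dimensional Langevin dynamics, as in Lemma B.5, appear in Ben Arous et al. (2020).

## 5. Conclusions

For random ReLU generators, linearly many measurements allow Langevin sampling to any accuracy. As in Daras et al. (2022), the depth is constant, the prior is flat and the measurements are noiseless. Our total variation bound needs a polynomially small WDC constant. Proposition A.3 shows that some such requirement is unavoidable for the diffusion if WDC is the only assumption on $G$. We do not determine the best exponent, or whether Gaussian weights with constant expansion suffice.

## A. Formal statement

Write $W_{+,x}=\mathrm{diag}(Wx>0)W$ and $\hat x=x/|x|$.

**Definition (WDC).** $G$ satisfies WDC($\delta$) if every weight matrix $W$ obeys, for all nonzero $x,y$,
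$$\|W_{+,x}^\top W_{+,y}-Q_{x,y}\|\le\delta,\qquad Q_{x,y}=\frac{\pi-\theta}{2\pi}I+\frac{\sin\theta}{2\pi}M .$$
Here $\theta=\angle(x,y)$, and $M$ swaps $\hat x,\hat y$ and vanishes on their orthogonal complement. Equivalently, $Q_{x,y}=\mathbb E[1_{a\cdot x>0}1_{a\cdot y>0}\,aa^\top]$ for a standard Gaussian vector $a$.

**Definition (RRIC).** $A$ satisfies RRIC($\delta$) if $|\langle u,(A^\top A-I)v\rangle|\le\delta|u||v|$ whenever $u$ and $v$ are differences of points in the range of $G$.

Let $G_i$ denote the first $i$ layers, and let $\Lambda_x=\prod_{i=d}^1\sqrt2\,W^{(i)}_{+,G_{i-1}(x)}$. Then $G(x)=\Lambda_xx$. Call $x$ *regular* if $\Lambda$ is constant near $x$. Almost every point is regular. We set $\nabla f(x)=\Lambda_x^\top A^\top(AG(x)-y)$, which is the gradient at regular points.

Let $P_t$ be the transition kernel of the diffusion $dY=-\nabla f(Y)dt+\sqrt{2/\beta}\,dB$. Define
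$$\ell(r)=\log(e+1/r),\qquad\omega(r)=r\ell(r),\qquad \zeta=\sqrt\delta\Big(\ell(\delta)+\frac nm\log\frac{eN}n\Big)+e^{-n}.$$

For each $d\ge1$ there is $b_0\ge1$ such that the following statements hold for all $b\ge b_0$ and $R\ge1$. The constants $C,c>0$ depend only on $d,b,R$, and we assume $n\ge C$.

**Theorem A.1.** *Let $G$ satisfy WDC($\delta$). Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $m\ge Cn$ and $\zeta\le c$. With probability at least $1-Ce^{-n}$ over $A$, the following hold for all unit $z^*$ and all $|z_0|\le R$.*

*(i) For all $\eta\le c$ and $k\ge0$,*
$$\mathcal W_2(z_k,\mu)\le C\big(e^{-\eta k/4}+\omega(\eta^{3/4})+\omega(\zeta)+e^{-cn}\big).$$

*(ii) Suppose that $\zeta\le n^{-0.7}$. Then for all $x\in\mathbb R^n$ and $t\ge0$,*
$$\mathrm{TV}(P_t(x,\cdot),\mu)\le C(1+|x|)e^{-ct/\log n}.\tag2$$
*Moreover, for any $\epsilon\in(0,1)$, put $T=C\log n\,\log(2/\epsilon)$. Then $\mathrm{TV}(z_k,\mu)\le\epsilon$ whenever*
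$$\eta\le\frac{c\,\epsilon^2}{T^2\sqrt n\,(n+\log(1/\epsilon))^3}\qquad\text{and}\qquad k\ge T/\eta .$$

Weights with i.i.d. $\mathcal N(0,1/n_i)$ entries satisfy WDC($\delta$) with probability $1-e^{-\Omega(n)}$ if $n_i\ge C\delta^{-2}\log(1/\delta)\,n_{i-1}$ (Daskalakis et al., 2020, Theorem 3.2). Taking $\delta=n^{-3/2}$ and polynomial widths gives $\zeta=O(n^{-3/4}\log n)$. Theorem 3.1 follows.

**Theorem A.2.** *Let $G$ and $A$ satisfy WDC($\delta$) and RRIC($\delta$), with $\delta,\eta\le c$. For every unit $z^*$ and every regular $z_0$ with $|z_0|\le R$,*
$$\mathcal W_2(z_k,\mu)\le C\big(e^{-\eta k/4}+\eta+\delta+e^{-cn}\big).$$

**Proposition A.3.** *Let $d=2$, $Cn^{-1/4}\le\delta\le c$ and $0<\delta'\le\delta$. There are a unit $z^*$, a network satisfying WDC($C\delta'$) and a matrix $A$ satisfying RRIC($C\delta^2$) with the following property. For each $t\le e^{c\delta^4n}$, some $|x|\le2$ has*
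$$\mathcal W_1(P_t(x,\cdot),\mu)\ge c\delta^2,\qquad \mathrm{TV}(P_t(x,\cdot),\mu)\ge1/4 .$$
*If $\delta'=\delta$, one can take $A=I$.*

With $\delta'$ tiny, the proposition shows that RRIC with a fixed constant cannot replace Gaussianity in (2). With $\delta'=\delta$, it shows that a polynomially small WDC constant is needed even without compression.

## B. Proof

### B.1. Overview

Section B.2 compares $G$ with an infinitely wide network. Section B.3 proves the smoothing estimates. Sections B.4 and B.5 bring the dynamics close to $z^*$, and Section B.6 couples them there. Section B.7 passes to total variation. Section B.8 proves the lower bound.

**Notation.** Write $z=z^*$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. Constants may change from line to line. The function $\omega$ is increasing and subadditive, and $\omega(ta)\le t\omega(a)$ for $t\ge1$.

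Put $w_t=\sqrt{2/\beta}B_t$, so that $\mathbb E|w_t|^2=2t/b$. Let $\underline t=\eta\lfloor t/\eta\rfloor$. The process
$$dX_t=-\nabla f(X_{\underline t})dt+dw_t$$
interpolates (1). We allow $\eta=0$, meaning $\underline t=t$, in which case $X$ is the diffusion.

An equation with bounded measurable drift and additive Brownian noise has a unique strong solution (Veretennikov, 1980). By localization, the same holds for drifts of linear growth. The diffusion is reversible with respect to $\mu$, with Dirichlet form $\beta^{-1}\int|\nabla\phi|^2d\mu$.

### B.2. Properties of the network and the loss

An *ideal layer* maps a vector $u$ of a Hilbert space to $\sqrt2\,\mathrm{ReLU}(a\cdot u)\in L^2$, where $a$ is an isonormal Gaussian process. This map is Lipschitz and Gâteaux differentiable away from zero, so the chain rule applies. The adjoint of its derivative at $u$, times its derivative at $u'$, equals $2Q_{u,u'}$.

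Let $\Phi$ be the composition of $d$ ideal layers. Its kernel (Cho & Saul, 2009) is
$$K(x,y)=\langle\Phi(x),\Phi(y)\rangle=|x||y|\cos g^{\circ d}(\theta),\qquad \cos g(\theta)=\frac{(\pi-\theta)\cos\theta+\sin\theta}\pi,$$
where $\theta=\angle(x,y)$. Let $\mathcal K(x,y)=D\Phi(x)^*D\Phi(y)=\nabla_x\nabla_y^\top K(x,y)$. Then $\mathcal K(x,x)=I$.

**Lemma B.1.** *For nonzero $x,y$,*
$$\|\Lambda_x^\top\Lambda_y-\mathcal K(x,y)\|\le C\delta.\tag3$$
*For $|x|,|y|\in[1/2,2]$, $0<\theta\le\pi/2$ and $0\le j\le8$,*
$$\|D^j(K(x,y)-\langle x,y\rangle)\|\le C\theta^{3-j}.\tag4$$
*Consequently,*
$$\|\Lambda_x\|\le2,\qquad\|\Lambda_x-\Lambda_y\|^2\le C(\angle(x,y)+\delta).\tag5$$

*Proof.* The function $1-\cos g(\theta)$ is analytic and equals $\theta^2/2+O(\theta^3)$. Hence $g$ is smooth on $[0,\pi/2]$, with $g(\theta)=\theta+O(\theta^2)$. On $[0,\pi]$ it is Lipschitz and comparable to $\theta$. It follows that $\cos g^{\circ d}(\theta)-\cos\theta$ is smooth on $[0,\pi/2]$ and is $O(\theta^3)$.

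Next, $\theta^2$ is a smooth function of $\langle\hat x,\hat y\rangle$. Its derivatives in $(x,y)$ are bounded independently of $n$, and its gradient is $O(\theta)$. Differentiating the square root gives $\|D^j\theta\|\le C\theta^{1-j}$. The chain rule now yields (4).

For (3), consider one layer $F(u)=\sqrt2W_{+,u}u$ and unit vectors $u,u'$ at angle $\theta$. We claim that $\theta'=\angle(F(u),F(u'))$ equals $g(\theta)+O(\delta)$. For $\theta\ge\pi/2$, this follows from $\cos\theta'=\cos g(\theta)+O(\delta)$. For $\theta\le\pi/2$, write
$$F(u)-F(u')=\int_0^1\sqrt2\,W_{+,su+(1-s)u'}(u-u')\,ds .$$
The ideal layer obeys the analogous identity. Comparing the two by WDC gives
$$|F(u)-F(u')|^2=2-2\cos g(\theta)+O(\delta\theta^2),\qquad |F(u)|^2-|F(u')|^2=O(\delta\theta).$$
Both norms are $1+O(\delta)$. The law of cosines gives $1-\cos\theta'=(1+O(\delta))(1-\cos g(\theta))$, which proves the claim. Thus the angles in every layer are within $O(\delta)$ of their ideal values.

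We prove (3) by induction on the depth, for unit $x,y$. Depth one is WDC. At depth $i\ge1$, let $u=G_i(x)$ and $u'=G_i(y)$. These vectors are nonnegative, so their angle $\theta$ is at most $\pi/2$. Let $v,v'$ be the images of two unit vectors under the depth-$i$ matrices $\Lambda_x,\Lambda_y$.

The inner product after the next layer is $2v^\top Q_{u,u'}v'+O(\delta)$. With $a_\pm=\langle v,\hat u\pm\hat u'\rangle$ and $a'_\pm=\langle v',\hat u\pm\hat u'\rangle$,
$$2\pi\,v^\top Q_{u,u'}v'=(\pi-\theta)\langle v,v'\rangle+\tfrac12\tan(\theta/2)\,a_+a_+'-\tfrac12\cot(\theta/2)\,a_-a_-' .$$
This is a Lipschitz function of $(\theta,\langle v,v'\rangle,a_\pm,a'_\pm)$ on the convex set where these arguments are bounded, $\theta\le\pi/2$ and $|a_-|,|a'_-|\le C\theta$. The actual and the ideal arguments both lie in that set. They differ by $O(\delta)$, by the angle estimate and by the induction hypothesis for the pairs $(x,x)$, $(x,y)$, $(y,y)$. This proves (3). Then (5) follows from (3) and (4). ∎

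The ideal loss is $L(x)=\frac12|x|^2-K(x,z)+\frac12$. Write $K(x,z)=|x|\,k(q)$, where $q=\langle\hat x,z\rangle$. Then
$$\nabla L(x)=x-h(x),\qquad h(x)=\alpha z+\gamma\hat x,\qquad\alpha=k'(q),\quad\gamma=k(q)-qk'(q).$$
We have $|h|\le1$, because $h(x)=D\Phi(x)^*\Phi(z)$. Set $h(0)=0$.

For one layer, $k'(q)=1-\arccos(q)/\pi$. By composition, $k$ is nonnegative, increasing and convex, with $k(1)=k'(1)=1$. In particular $k(q)\ge q$. Hence
$$\gamma\ge0,\qquad\alpha>0\ \text{ for }q>-1,\qquad\alpha\ge2^{-d}\ \text{ for }q\ge0,\qquad h\to z\ \text{ as }q\to1.\tag6$$
By (4), $\nabla^2L$ is Lipschitz on $B(z,1/2)$ and equals $I$ at $z$. Fix $\varrho\le1/4$, depending only on $d$, such that $\nabla^2L\succeq I/2$ on $B(z,\varrho)$.

### B.3. The noise smooths the measurement error

Let $\chi$ be a smooth cutoff, radial about $z$, equal to one on $B(z,1/4)$ and supported in $B(z,1/2)$. Define
$$\mathcal E(x)=\chi(x)\Lambda_x^\top(A^\top A-I)(G(x)-G(z)),\qquad\mathcal E_r(x)=\mathbb E\,\mathcal E(x+w_r).$$
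For a unit vector $p$, define
$$\Psi(x)=\chi(x)(\Lambda_xp)(G(x)-G(z))^\top,\qquad\Psi_r(x)=\mathbb E\,\Psi(x+w_r).$$
The expectations are over $w_r$ only. With $Z(M)=\langle A^\top A-I,M\rangle_F$, we have $\langle p,\mathcal E_r(x)\rangle=Z(\Psi_r(x))$. Put $\kappa=\sqrt{n/m}$.

**Lemma B.2.** *In the setting of Theorem A.1, the following hold with probability $1-Ce^{-n}$. For all $x,y$,*
$$\|\Lambda_x^\top(A^\top A-I)\Lambda_y\|\le C(\kappa+\zeta).\tag7$$
*For all unit $z$, all $\sigma_i\in\{0,\pm1\}$, all $r_i\in[0,2]$ and all $x_1,\dots,x_8$ within distance $24$ of each other,*
$$\Big|\sum_i\sigma_i\mathcal E_{r_i}(x_i)\Big|\le C\kappa\,\omega\Big(\sup_p\Big\|\sum_i\sigma_i\Psi_{r_i}(x_i)\Big\|_F\Big)+C\zeta.\tag8$$

*Proof.* For fixed $M$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
$$\Pr\big[|Z(M)|>C\|M\|_F(\sqrt{s/m}+s/m)\big]\le2e^{-s}.\tag9$$

*Small scales.* WDC forces $n_i\ge n_{i-1}$. Given the activation patterns of the earlier layers, the pattern of layer $i$ is determined by $n_i$ homogeneous half-spaces in $\mathbb R^n$. By the Sauer–Shelah lemma, $\Lambda_x$ therefore takes at most $(eN/n)^{dn}$ values.

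Apply (9) to all triples of these values and to $1/4$-nets of the sphere. With $\lambda=1+\frac nm\log(eN/n)$, we obtain, with probability $1-e^{-n}$,
$$\|(\Lambda_x-\Lambda_{x'})^\top(A^\top A-I)\Lambda_y\|\le C\lambda\|\Lambda_x-\Lambda_{x'}\|\quad\text{for all }x,x',y.\tag{10}$$
This includes $x'=0$, for which $\Lambda_{x'}=0$.

We consider two kinds of families $(M_\tau)$:

- the matrices $(\Lambda_xp)(\Lambda_yp')^\top$, indexed by unit vectors $x,y,p,p'$;
- for fixed $\sigma_i$, the sums $\sum_i\sigma_i\Psi_{r_i}(x_i)$, indexed by $(x_i,\sqrt{r_i})_i$, $z$ and $p$, with $|x_i|\le50$.

Each index set lies in a ball of radius $C$ in dimension at most $Cn$, and $\|M_\tau\|_F\le C$. Change one factor at a time and use (5) and (10). For the smoothed terms, write $w_r=\sqrt r\,w_1$ and apply Jensen's inequality. This gives
$$\|M_\tau-M_{\tau'}\|_F+\lambda^{-1}|Z(M_\tau-M_{\tau'})|\le C(|\tau-\tau'|+\delta)^{1/2}.\tag{11}$$

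*Chaining.* Let $J$ be the least integer with $4^{-J}\le\delta$. For $1\le j\le J$, take a $4^{-j}$-net of the index set, of size at most $e^{Cnj}$. Apply (9) with $s=C'nj$ for a large $C'$. With probability $1-Ce^{-n}$, we have $|Z(M)|\le C\kappa j\|M\|_F$ whenever $M$ comes from net $j$, or is a difference of matrices from nets $j$ and $j+1$.

Given $\tau$, let $j_0$ be the least $j\ge1$ with $2^{-j}\le\|M_\tau\|_F$, or $J$ if that is smaller. By (11), the matrix at the nearest point of net $j_0$ has norm at most $C2^{-j_0}$. Pass through the nearest points of the finer nets, and use (11) for the last link. This gives
$$|Z(M_\tau)|\le C\kappa\sum_{j\ge j_0}j2^{-j}+C\lambda\sqrt\delta\le C\kappa\,\omega(\|M_\tau\|_F)+C\zeta .$$
We obtain (7), and also (8) when all $|x_i|\le50$.

Otherwise all $|x_i|\ge26$. Since $\mathcal E$ is bounded by (7) and supported in $B(z,1/2)$, each term of (8) is then at most $C\Pr[|w_2|\ge24]\le Ce^{-n}$. ∎

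From now on we fix $A$ in this event. Write $\Delta_v\phi(x)=\phi(x+v)-\phi(x)$.

**Lemma B.3.** *For all $x,y$ and $r,r'\in[0,2]$,*
$$|\mathcal E_r(x)-\mathcal E_{r'}(y)|\le C\omega\big(|x-y|^{1/2}+|r-r'|^{1/4}\big)+C\zeta.\tag{12}$$
*For $0<r\le r+s\le2$, $|u|\le4r$ and any $v$, the following hold everywhere:*
$$|\Delta_v\mathcal E_r|\le C\kappa\,r^{-1/4}\ell(r)|v|+C\zeta,\qquad|\Delta_u\Delta_v\mathcal E_r|\le C\kappa\,r^{1/4}\ell(r)|v|+C\zeta,\tag{13}$$
$$|\mathcal E_{r+s}-\mathcal E_r|\le C\omega(sr^{-3/4})+C\zeta,\qquad|\Delta_u(\mathcal E_{r+s}-\mathcal E_r)|\le C\omega(sr^{-1/4})+C\zeta.\tag{14}$$

*Proof.* For $|x-y|\le1$, (12) follows from (8) and the Frobenius bound in (11), which holds for all $x_i$. For $|x-y|>1$ it follows from the boundedness of $\mathcal E$.

*The smoothed kernel.* By (3), $\langle\Psi(x),\Psi(y)\rangle_F=\Gamma(x,y)+O(\delta)$, where
$$\Gamma(x,y)=\chi(x)\chi(y)\;p^\top\mathcal K(x,y)p\;\big[K(x,y)-K(x,z)-K(z,y)+1\big].$$
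Let $\vartheta$ be the smallest of the angles between $x$, $y$ and $z$. By (4) and the Leibniz rule, $\|D^j\Gamma\|\le C\vartheta^{1-j}$ for $1\le j\le6$. The set $\{\vartheta=0\}$ has codimension $n-1$, so almost every line in a given direction misses it. The bounds are locally integrable, and hence these derivatives are also weak derivatives.

Let $\Gamma_{r,r'}(x,y)=\mathbb E\,\Gamma(x+w_r,y+w'_{r'})$, with $w'$ an independent copy of $w$. On the support of $\Gamma$, each of the three angles is at least a constant times the distance from one perturbed point to a line independent of that point. Conditionally on the line, this distance is the norm of a shifted $(n-1)$-dimensional Gaussian vector. Its variance per coordinate is at least $2\min(r,r')/(bn)$.

Such a norm stochastically dominates the centered one. For large $n$ we therefore have $\mathbb E\,\mathrm{dist}^{-i}\le C\min(r,r')^{-i/2}$ for $i\le5$. It follows that
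$$\|D^j\Gamma_{r,r'}\|\le C\min(r,r')^{(1-j)/2},\qquad1\le j\le6,$$
with $C$ independent of $n$.

Moreover $\partial_r\Gamma_{r,r'}=\beta^{-1}\triangle_x\Gamma_{r,r'}$, and likewise for $r'$. Since $\beta\ge n$, a time derivative costs no more than two space derivatives. Expand the squared norms below and write finite differences of $\Gamma_{r,r'}$ as integrals of its derivatives. For $k=1,2,3$,
$$\|\Delta_{v_1}\cdots\Delta_{v_k}\Psi_r\|_F^2\le Cr^{1/2-k}\prod_i|v_i|^2+C\delta,$$
$$\|\Psi_{r+s}-\Psi_r\|_F^2\le Cs^2r^{-3/2}+C\delta,\qquad\|\Delta_u(\Psi_{r+s}-\Psi_r)\|_F^2\le Cs^2|u|^2r^{-5/2}+C\delta .$$
Together with (8), the second line proves (14).

*Removing a logarithm.* Take $(\phi,a)=(\mathcal E_r,r^{1/4})$ or $(\Delta_u\mathcal E_r,r^{3/4})$. The first line and (8) give, for $|v|\le8$,
$$|\Delta_v^k\phi|\le C\kappa\,\omega\big(a(|v|/\sqrt r)^k\big)+C\zeta,\qquad k=1,2.\tag{15}$$
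To prove (13), it suffices to show that $|\Delta_v\phi|\le C\kappa\,\omega(a)|v|/\sqrt r+C\zeta$.

For $\sqrt r\le|v|\le8$, this follows from (15). For $|v|>8$, use $|\mathcal E_r|\le C(\kappa+\zeta)$ or $|\Delta_u\mathcal E_r|\le C\kappa\omega(r^{3/4})+C\zeta$, respectively.

For $0<|v|<\sqrt r$, choose $J$ with $\sqrt r/2<2^J|v|\le\sqrt r$ and use Marchaud's identity
$$\Delta_v=2^{-J}\Delta_{2^Jv}-\sum_{j=0}^{J-1}2^{-j-1}\Delta^2_{2^jv}.$$
By (15),
$$|\Delta_v\phi|\le C\kappa2^{-J}\sum_{i\ge0}2^i\omega(4^{-i}a)+C\zeta\le C\kappa2^{-J}\omega(a)+C\zeta .\qquad∎$$

**Common notation for both theorems.** In the setting of Theorem A.2, redefine $\mathcal E=0$. At a regular point, $\Lambda_xp$ is a multiple of a difference of points in the range of $G$. So RRIC gives $|\Lambda_x^\top(A^\top A-I)(G(x)-G(z))|\le C\delta(1+|x|)$. In that setting we use gradient bounds only at regular points. This suffices, because the later iterates have densities and the diffusion spends no time in null sets.

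In either setting, (3) together with (7) or RRIC gives
$$|\nabla f(x)-x+h(x)|\le\iota_0(1+|x|),\tag{16}$$
where $\iota_0\le1/2$ can be made any small constant. In particular $f$ grows quadratically, so $\mu$ is well defined. Also
$$H:=\chi\nabla f=S+\mathcal E+O(\delta),\qquad S:=\chi\nabla L,\qquad|H|\le4,\tag{17}$$
and both $S$ and $DS$ are $C$-Lipschitz.

### B.4. Bounding the norm

**Lemma B.4.** *For $p\ge2$ and $t\ge0$,*
$$\Big\|\sup_{s\in[t,t+1]}|X_s|\Big\|_p\le C\big(e^{-t/2}\|X_0\|_p+\sqrt{1+p/n}\big).$$
*If $Y\sim\mu$, then $\|Y\|_p\le C\sqrt{1+p/n}$. Here $C$ is universal.*

*Proof.* Let $O_0=0$ and $O_{k+1}=(1-\eta)O_k+\sqrt{2\eta/\beta}\,u_k$. This is a centered Gaussian vector with covariance at most $2I/\beta$, so $\|O_k\|_p\le C\sqrt{1+p/n}$. By (16),
$$|z_{k+1}-O_{k+1}|\le(1-\eta/2)|z_k-O_k|+\eta(2+|O_k|/2).$$
Iterating gives the bound at grid times. For $\eta=0$, use the Ornstein–Uhlenbeck process in the same way. Gronwall's inequality and the maximal inequality for $w$ extend the bound to unit intervals. For $\mu$, apply the bound to $\min(|x|,M)^p$, use stationarity, and let $t\to\infty$ and then $M\to\infty$. ∎

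### B.5. Reaching the convexity region

Let $x^\perp$ denote the component of $x$ orthogonal to $z$.

**Lemma B.5.** *Suppose that $|X_0|\le R$ or $X_0\sim\mu$. There is $T_0\le C$ such that, for each $t\ge T_0$, with probability $1-Ce^{-cn}$,*
$$X_s\in B(z,\varrho)\quad\text{and}\quad|X_s^\perp|^2\ge1/(2b)\qquad\text{for all }s\in[t,t+1].$$

*Proof.* Consider the interval $[t-T_0,t+1]$ and relabel it $[0,T_0+1]$. By Lemma B.4 with $p=n$, outside an event of probability $C(T_0+2)e^{-n}$ we have $|X|\le R_1$ throughout, including at the preceding grid time. Here $R_1$ depends only on $R$.

We will choose $T_0$ independently of a small tolerance $\iota$. We then take $\iota_0$, $\eta$ and $1/n$ small in terms of $\iota$. Outside a further event of probability $Ce^{-cn}$, we have $|X_t-X_{\underline t}|\le\iota$ throughout, by Gaussian concentration on a fixed grid of short intervals.

Each of the three martingales below is stopped on leaving the region under discussion. It then has quadratic variation $O(1/\beta)$. So we may also assume that each stays below $\iota$ in absolute value. We write $o(1)$ for terms that vanish with $\iota$, uniformly in $n$.

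*Step 1: leaving the axis.* Let $\sigma=|X^\perp|^2$. Since $\gamma\ge0$, we have $\langle x^\perp,h(x)\rangle\ge0$. Itô's formula and (16) give
$$d\sigma\ge(-2\sigma+2/b-o(1))dt+dM.$$
Hence $\sigma_t\ge(1-e^{-2t})/b-o(1)\ge1/(2b)$ for $t\ge1$.

*Step 2: decreasing the angle.* Let $u(x)=\langle x,z\rangle/|x^\perp|$, the cotangent of $\angle(x,z)$. In the region reached in Step 1, $u$ has bounded gradient and $h$ is uniformly continuous. Also
$$\nabla u\cdot x=0,\qquad\nabla u\cdot z=\sigma^{-1/2},\qquad\triangle u=-(n-4)u/\sigma.$$
So the drift of $u(X_t)$ is
$$\sigma^{-1/2}\Big(\alpha-\frac{n-4}{bn}\,\frac u{\sqrt\sigma}\Big)+o(1).$$
By (6), we can choose $u_*\ge1$, depending only on $d$, such that $u\ge u_*-1$ implies $|h-z|\le\varrho/4$. Take $b_0\ge8\cdot4^du_*^2$.

For $0\le u\le u_*$, the bracket is at least $2^{-d-1}$. For $u<0$, both of its terms are nonnegative. The first is bounded below when $u\ge-1$, and the second when $u\le-1$. Thus the drift is at least some $c_1(d,b,R)>0$ whenever $u\le u_*$.

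At time one, $u\ge-R_1\sqrt{2b}$. So $u$ reaches $[u_*,\infty)$ within a time depending only on $d,b,R$. Afterwards it stays above $u_*-2\iota$.

*Step 3: approaching $z$.* From then on,
$$d|X-z|^2\le\big(-|X-z|^2+\varrho^2/16+2/b+o(1)\big)dt+dM'.$$
If also $b_0\ge8/\varrho^2$, then $|X-z|<\varrho$ after a further constant time. The sum of the three times defines $T_0$. ∎

### B.6. Coupling the discrete and continuous dynamics

We first isolate the sewing step. Let $\mathcal F_t$ be the filtration generated by the starting points and $w$.

**Lemma B.6.** *Let $0<t-s\le1$. Let $\xi$ be adapted, with $\|\xi_u\|_2\le U$ and $\|\xi_u-\xi_{u'}\|_2\le U|u-u'|^{1/2}$ on $[s,t]$. For $0\le r\le t-s$, let $D(r)$ be $\mathcal F_{t-r}$-measurable and bounded by $C$. Suppose that $\|D(r)-D(0)\|_2\le C\zeta$ for $r\le\zeta^8$, and that for $0<r\le(t-s)/2$,*
$$\sqrt r\,\|D(r)\|_2+\big\|\mathbb E[D(r)\mid\mathcal F_{t-2r}]-D(2r)\big\|_2\le a(r)+C\zeta .$$
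*Then*
$$|\mathbb E\langle\xi_t,D(0)\rangle|\le|\mathbb E\langle\xi_s,D(t-s)\rangle|+U\sum_{j\ge1}a(2^{-j}(t-s))+CU\omega(\zeta).$$

*Proof.* Put $\phi(r)=\mathbb E\langle\xi_{t-r},D(r)\rangle$. Then
$$\phi(r)-\phi(2r)=\mathbb E\langle\xi_{t-r}-\xi_{t-2r},D(r)\rangle+\mathbb E\big\langle\xi_{t-2r},\mathbb E[D(r)\mid\mathcal F_{t-2r}]-D(2r)\big\rangle .$$
This is at most $U(a(r)+C\zeta)$ in absolute value. Sum over $r=2^{-j}(t-s)$ until $r\le\zeta^8$, which takes $O(\ell(\zeta))$ terms. At the last scale, $|\phi(r)-\phi(0)|\le CU\zeta$. ∎

Set $\varepsilon_0=\omega(\eta^{3/4})+\omega(\zeta)$ for Theorem A.1. Set $\varepsilon_0=\eta+\delta$ and $\kappa=0$ for Theorem A.2.

**Lemma B.7.** *Let $|X_0|\le R$, and let $Y$ be the stationary diffusion driven by the same $w$. Then*
$$\|X_t-Y_t\|_2\le C(e^{-t/4}+\varepsilon_0+e^{-cn}).$$

*Proof.* For $t\le T_0+3$, use Lemma B.4. Otherwise, restart the clock at a grid time after $T_0$, chosen so that the remaining time $T$ lies between $\min(t-T_0,n)-1$ and $n$.

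From that time on, replace $\nabla f$ by $H$ in both equations. By Lemma B.5, this changes the trajectories with probability at most $Ce^{-cn}$. By Lemma B.4 and Cauchy–Schwarz, it changes them by at most $Ce^{-cn}$ in $L^2$.

For the modified processes, put $v=X-Y$. Then $|\dot v|\le8$. By (17),
$$\dot v_u=-[S(X_u)-S(Y_u)]+\rho_u,$$
$$\rho_u=-[\mathcal E(X_u)-\mathcal E(Y_u)]+[(S+\mathcal E)(X_u)-(S+\mathcal E)(X_{\underline u})]+O(\delta).$$
Fix $t\in[2,T]$ and define
$$V=\sup_{u\in[t-2,t]}\|v_u\|_2,\qquad U=V+\sup\frac{\|v_u-v_s\|_2}{\sqrt{u-s}},$$
where the second supremum is over $s<u$ in $[t-2,t]$ with $u-s\le1$. Both quantities are finite. We claim that
$$|\mathbb E\langle\xi_u,\rho_u\rangle|\le CU(\kappa U+\varepsilon_0)\tag{18}$$
in each of two cases:

- (a) $\xi=v$ and $u=t$;
- (b) $s<u$ are as in the definition of $U$, and $\xi=v-v_s$ after time $s$, with $\xi=0$ before.

We apply Lemma B.6 on an interval of length one in case (a), and on an interval starting at $s$ in case (b). In case (b), the initial term of that lemma vanishes. The $O(\delta)$ part of $\rho$ clearly satisfies (18).

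*The difference between the trajectories.* Take $D(r)=\mathcal E_r(X_{u-r})-\mathcal E_r(Y_{u-r})$. The condition for $r\le\zeta^8$ follows from (12). By (13),
$$\|D(r)\|_2\le C\kappa r^{-1/4}\ell(r)U+C\zeta.$$
Put $x=Y_{u-2r}+w_{u-r}-w_{u-2r}$. Then $Y_{u-r}=x+o$ for some $|o|\le4r$, and $D(2r)=\mathbb E[\Delta_{v_{u-2r}}\mathcal E_r(x)\mid\mathcal F_{u-2r}]$. Moreover,
$$D(r)-\Delta_{v_{u-2r}}\mathcal E_r(x)=\big[\mathcal E_r(x+o+v_{u-r})-\mathcal E_r(x+o+v_{u-2r})\big]+\Delta_o\Delta_{v_{u-2r}}\mathcal E_r(x).$$
By (13), the right side has $L^2$ norm at most $C\kappa r^{1/4}\ell(r)U+C\zeta$. So Lemma B.6 applies with $a(r)=C\kappa Ur^{1/4}\ell(r)$, whose dyadic sum is at most $C\kappa U$. In case (a), the initial term is at most $CU(\kappa U+\zeta)$. This part of $\rho$ therefore satisfies (18).

*Discretization of $S$.* Split $\xi_u=(\xi_u-\xi_{\underline u})+\xi_{\underline u}$. We have $\|\xi_u-\xi_{\underline u}\|_2\le U\sqrt\eta$ and $\|S(X_u)-S(X_{\underline u})\|_2\le C\sqrt\eta$. Since $DS$ is Lipschitz,
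$$\big|\mathbb E[S(X_u)-S(X_{\underline u})\mid\mathcal F_{\underline u}]\big|\le C\eta .$$
The total contribution is at most $CU\eta$. In the setting of Theorem A.2, where $\mathcal E=0$, this and the $O(\delta)$ term are the only contributions.

*Discretization of $\mathcal E$.* Use the same splitting. By (12), the first piece contributes at most $CU\sqrt\eta\,(\omega(\eta^{1/4})+\zeta)\le CU\varepsilon_0$.

Let $s'=u-\underline u$. Then $\mathbb E[\mathcal E(X_u)\mid\mathcal F_{\underline u}]=\mathcal E_{s'}(X_{\underline u}+o)$ with $|o|\le4s'$. By (13), this is within $C\varepsilon_0$ of $\mathcal E_{s'}(X_{\underline u})$. It remains to bound $\mathbb E\langle\xi_{\underline u},D(0)\rangle$, where now
$$D(r)=(\mathcal E_{r+s'}-\mathcal E_r)(X_{\underline u-r}).$$
This term vanishes in case (b) if $\underline u\le s$. Otherwise we apply Lemma B.6 with endpoint $\underline u$.

As above, $\mathbb E[D(r)\mid\mathcal F_{\underline u-2r}]-D(2r)$ is a conditional average of $\Delta_o(\mathcal E_{r+s'}-\mathcal E_r)$ with $|o|\le4r$. Use (12) and (13) for $r\le\eta$, and (14) for $r>\eta$. The hypotheses of the lemma then hold with
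$$a(r)=\begin{cases}C\sqrt r\,\omega(\eta^{1/4})+Cr^{3/4}\ell(r),&r\le\eta,\\ C\eta\,\ell(\eta)\,r^{-1/4},&r>\eta.\end{cases}$$
The dyadic sum is at most $C\omega(\eta^{3/4})$. In case (a), the initial term is at most $CU(\omega(\eta)+\zeta)$ by (14). This completes the proof of (18).

*Closing the estimate.* Insert case (b) into the identity
$$\|v_{u}-v_s\|_2^2=2\int_s^{u}\mathbb E\langle v_{u'}-v_s,\dot v_{u'}\rangle\,du'.$$
Since $S$ is Lipschitz, we get $U^2\le CV^2+CU(\kappa U+\varepsilon_0)$. For small $\kappa$, this gives $U\le C(V+\varepsilon_0)$.

When both processes lie in $B(z,\varrho)$, we have $\langle v,S(X)-S(Y)\rangle\ge|v|^2/2$. The complementary event has probability at most $Ce^{-cn}$, and $\|v_t\|_4\le Cn$. So case (a) gives, for small $\kappa$ and almost every $t\in[2,T]$,
$$\frac d{dt}\|v_t\|_2^2\le-\|v_t\|_2^2+\frac1{10}\sup_{u\in[t-2,t]}\|v_u\|_2^2+c_2,\qquad c_2=C(\varepsilon_0^2+e^{-cn}).$$
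The function $C'e^{-t/2}+2c_2$ is a strict supersolution of this delay inequality, because $1-e/10>1/2$. For large $C'$ it dominates $\|v_t\|_2^2$ on $[0,2]$. By comparison, it does so on all of $[0,T]$. ∎

Since $Y_t\sim\mu$, Lemma B.7 proves Theorem A.1(i) and Theorem A.2.

### B.7. Completing the proof in total variation

Assume that $\zeta\le n^{-0.7}$. We first prove (2), and then discretize.

**Making the trajectories meet.** Apply Lemma B.7 with $\eta=0$ at time $T_1=T_0+4\log n$, starting from $|x|\le R$. The $L^2$ distance is at most $Cn^{-0.7}\log n$. Put $\varepsilon_1=n^{-0.69}$. By Markov's inequality, the two positions $x',y'$ satisfy $|x'-y'|\le\varepsilon_1$ with probability $1-o(1)$ as $n\to\infty$.

Fix such a pair and put $t_1=\sqrt{\varepsilon_1}$. Let $X'$ be the diffusion with drift $-H$ started at $x'$. The process
$$\tilde X_t=X'_t+(1-t/t_1)(y'-x')$$
starts at $y'$ and equals $X'$ at time $t_1$. By (12) and (17), its drift differs from $-H(\tilde X_t)$ by at most $C\sqrt{\varepsilon_1}\log n$.

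By Girsanov's theorem, its relative entropy with respect to the diffusion with drift $-H$ started at $y'$ is at most
$$C\beta t_1\varepsilon_1\log^2n\le Cn^{-0.035}\log^2n .$$
Pinsker's inequality shows that the laws at time $t_1$ from $x'$ and from $y'$ are $o(1)$ apart in total variation. By Lemma B.5, replacing $\nabla f$ by $H$ on this interval costs at most $Ce^{-cn}$. With $T_2=T_1+t_1$, we conclude that
$$\sup_{|x|\le R}\mathrm{TV}(P_{T_2}(x,\cdot),\mu)=o(1).\tag{19}$$

**Removing the floor.** We use a weighted norm, as in Harris' theorem. Let $\nu_x=P_{T_2}(x,\cdot)-\mu$. By Cauchy–Schwarz and Lemma B.4,
$$\int(1+|y|)\,|\nu_x|(dy)\le C_1(1+e^{-T_2/2}|x|)\,\mathrm{TV}(P_{T_2}(x,\cdot),\mu)^{1/2},$$
with $C_1$ universal. We may assume that $R\ge4C_1$. For large $n$, the right side is then at most $(1+|x|)/2$. This follows from (19) if $|x|\le R$, and from $\mathrm{TV}\le1$ otherwise.

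Hence the operator $P_{T_2}-\mu$ contracts the norm $\sup_x|\phi(x)|/(1+|x|)$ by a factor $1/2$. Its $j$-th power is $P_{jT_2}-\mu$. Since the distance to $\mu$ is nonincreasing in time, (2) follows.

**Lemma B.8.** *Let $F$ be measurable with $|F|\le B$, and put $D=\beta B^2$. Let $Y$ solve $dY=F(Y)dt+dw$, and let $X$ be its Euler scheme with the same starting point. At every grid time $T$,*
$$\mathrm{TV}(X_T,Y_T)\le C(1+DT)\,n^{1/4}\sqrt{D\eta}.$$

*Proof.* Multiply time by $D$ and space by $\beta B$. We may then assume that $|F|\le1$ and that the generator is $\triangle+F\cdot\nabla$. Call the new step size $\eta$ again, and put $a=\sqrt n\,\eta$. We may assume that $a$ is small. By the Markov property, it suffices to prove the bound $C\sqrt a$ at grid times $t\le t_0$, for a small universal $t_0$.

Let $\Pi_t=e^{t\triangle}$, and let $\phi$ be continuous with $|\phi|\le1$. Differentiating the Gaussian density gives, for $j=1,2$ and $s\le\eta$,
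$$\|D^j\Pi_t\phi\|\le Ct^{-j/2},\qquad|(\Pi_{t+s}-\Pi_t)\phi|\le C\min(1,a/t).$$
By the semigroup property,
$$|\nabla(\Pi_{t+s}-\Pi_t)\phi|\le Ct^{-1/2}\min(1,a/t).\tag{20}$$
The right side of (20) integrates over $t>0$ to at most $C\sqrt a$.

Put $\psi_t=F\cdot\nabla\Pi_t\phi$. Itô's formula gives
$$\mathbb E\phi(Y_t)=\Pi_t\phi(Y_0)+\int_0^t\mathbb E\psi_{t-s}(Y_s)\,ds .$$
Comparing this identity at times $s$ and $\underline s$ shows that $\mathrm{TV}(Y_s,Y_{\underline s})\le C\sqrt{a/s}$ for $s\le1$.

For the scheme, telescope $\mathbb E\,\Pi_{t-k\eta}\phi(X_{k\eta})$ over $k$ and use Taylor's formula. This gives
$$\mathbb E\phi(X_t)=\Pi_t\phi(X_0)+\int_0^t\mathbb E\psi_{t-\underline s}(X_{\underline s})\,ds+O(\eta\log(1/\eta)).$$
Let $\Theta$ be the largest value of $\mathrm{TV}(X_t,Y_t)$ over grid times $t\le t_0$. Subtracting the two identities and using (20),
$$\Theta\le C\sqrt a+C\sup_{t\le t_0}\int_0^t(t-s)^{-1/2}\big(\Theta+\sqrt{a/s}\big)ds\le C\sqrt a+C\sqrt{t_0}\,\Theta .$$
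For small $t_0$, this gives $\Theta\le C\sqrt a$. ∎

**The discrete chain.** Round $T$ up to a grid time. Start the diffusion from the position of the chain at time $k\eta-T$. By (2) and Lemma B.4, after time $T$ its law is within $\epsilon/4$ of $\mu$.

Put $D_0=n+\log(1/\epsilon)$, and apply Lemma B.4 with $p$ a large multiple of $D_0$. During this time, each of the two processes stays in the ball of radius $C\sqrt{D_0/n}$, except with probability $\epsilon/8$.

Set the drift to zero outside that ball and apply Lemma B.8, with $D\le CD_0$. This gives
$$\mathrm{TV}(z_k,\mu)\le\epsilon/2+CTD_0^{3/2}n^{1/4}\sqrt\eta\le\epsilon .$$
The proof of Theorem A.1 is complete. ∎

### B.8. Slow mixing under the deterministic conditions

We prove Proposition A.3 by adding one concave kink to a nearly ideal loss. Take $z=e_1$ and $\varphi(x)=|x^\perp|-|x_2|\ge0$.

**The instance.** Let $V$ be a $k\times n$ matrix with i.i.d. $\mathcal N(0,1/k)$ entries. The rows of $W^{(1)}$ form three blocks, which compute
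$$Vx,\qquad\sqrt{\delta'}\,Vx^\perp,\qquad\pm\sqrt{\delta'}\,x_j\quad(2\le j\le n).$$
Let $a$ be the vector with entries $\sqrt{\pi/k}$ on the second block, $-1/\sqrt2$ on the two neurons for $x_2$, and zero elsewhere. Then $|a|^2=\pi+1$. As $k\to\infty$ with $n$ fixed, uniformly on the unit sphere,
$$\langle a,G_1(x)\rangle\to\sqrt{\delta'}\varphi(x),\qquad|G_1(x)|^2\to|x|^2+3\delta'|x^\perp|^2,\qquad\langle G_1(x),G_1(z)\rangle\to|x|\cos g(\angle(x,z)).$$

The matrix $W^{(2)}$ consists of a Gaussian block with $k'$ rows and variance $1/k'$, where $k'/k\to\infty$, together with the row $\sqrt{\delta'/2}\,a^\top$. The last output of $G$ then tends to $\delta'\varphi(x)$. Let $A$ multiply this output by $\delta/\delta'$ and leave the other outputs unchanged.

In each layer, the main Gaussian block has WDC constant tending to zero, and the remaining rows have squared operator norm $O(\delta')$. So WDC($C\delta'$) holds.

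Integrating (3) along a segment gives
$$|G(x)-G(y)|^2=|\Phi(x)-\Phi(y)|^2+O(\delta')|x-y|^2\ge c|x-y|^2.$$
The last output is $C\delta'$-Lipschitz. So RRIC($C\delta^2$) holds.

**The bottleneck.** The loss converges locally uniformly to a function of the form $F(x_1,|x^\perp|)+\delta^2\varphi(x)^2/2$. By uniform quadratic growth, the Gibbs measures converge in total variation. Lemma B.5 shows that the limit gives mass $1-Ce^{-cn}$ to the set where $x\in B(z,\varrho)$ and $|x^\perp|^2\ge1/(2b)$.

Condition on $(x_1,|x^\perp|)$ in this set. Then $\upsilon=x_2/|x^\perp|$ has the law of a coordinate of a uniform point on $S^{n-2}$, reweighted by
$$\exp\big(n\theta(|\upsilon|-\upsilon^2/2)\big),\qquad\theta=b\delta^2|x^\perp|^2\asymp\delta^2 .$$
Under the uniform law, $\Pr[|\upsilon|\ge s]\ge ce^{-Cns^2}$ for $s\le1/2$. Taking $s$ to be a small multiple of $\theta$ shows that the normalizing constant is at least $ce^{c_3n\theta^2}$. On $\{|\upsilon|\le c_3\theta/2\}$, the weight is at most $e^{c_3n\theta^2/2}$. Hence, for some $\tau\asymp\delta^2$ and sufficiently large widths,
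$$\mu(|x_2|<\tau)\le Ce^{-c_4\delta^4n}.$$

Let $\phi$ be $x_2$ clipped to $[-\tau,\tau]$. The limiting measure is symmetric in $x_2$. So for large widths we have $|\mu(\phi)|\le\tau/10$ and $\mu(x_2\ge\tau,\ |x|\le2)\ge1/3$.

For $t\le e^{c_4\delta^4n/2}$ and $\delta^4n$ large, the spectral theorem gives
$$\|P_t\phi-\phi\|^2_{L^2(\mu)}\le t\beta^{-1}\mu(|x_2|<\tau)\le\tau^2/100 .$$
Therefore some $|x|\le2$ has $P_t\phi(x)-\mu(\phi)\ge\tau/2$. Since $\phi$ is $1$-Lipschitz and bounded by $\tau$, both lower bounds follow. ∎
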